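# Optimal Partitions into at Most t Parts in Expected Time O(nt log⁵ n) for Tame Homogeneous and Regularized Convex Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex score, an optimal partition of $n$ items into at most $t$ parts can be found in $O(n^2t)$ time. We reduce this to $O(nt\log^5 n)$ expected time for three families of scores that need not be consecutive submodular: convex rational scores, fixed homogeneous convex scores satisfying a semialgebraicity condition, and convex subadditive scores regularized by pseudo-counts. Some restriction is needed. For a convex score given only by an oracle, a deterministic algorithm requires $\Omega(n^2)$ evaluations, even if $t=3$ and the score is homogeneous.

## 1 Preliminaries

Let $\mathcal V=\{1,\dots,n\}$, and attach to each item $i$ a vector $s_i=(x_i,y_i)$ with $y_i>0$. Given $t\le n$, we study the program

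$$\max_{\substack{\mathcal P\text{ a partition of }\mathcal V\\ |\mathcal P|\le t}}\ \sum_{S\in\mathcal P}F(S),\qquad F(S)=f\Big(\sum_{i\in S}s_i\Big). \tag{1}$$

In partition scan statistics [PehlNeill], $x_i$ is a count and $y_i$ is a baseline. The *priority* of a vector $p=(x,y)$ is $\rho(p)=x/y$. We write $r_i=\rho(s_i)$ and sort the items so that $r_1\le\dots\le r_n$. A partition is *consecutive* if its parts are intervals in this order.

**Definition 1.** *Let $\Omega$ be an interval containing every $r_i$, and let $\mathcal K=\{(x,y):y>0,\ x/y\in\Omega\}$. A* score function *is a continuous $f:\mathcal K\to\mathbb R$ that tends to $0$ at the origin whenever the priority stays in a compact subinterval of $\Omega$. We put $f(0)=0$.*

The standard examples are the *rational scores* $|x|^\alpha y^{-\beta}$ with $\alpha>\beta>0$. They are convex when $\alpha\ge\beta+1$. Among these, only the ones with $\alpha=\beta+1$ are subadditive. Our starting point is the following result.

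**Theorem 1** ([PehlNeill]; [Pehl, Theorem 1]). *If the score $f$ is convex, then (1) has a consecutive maximizer, and one can be computed in $O(n^2t)$ time. If $f$ is also subadditive, the same holds for partitions into exactly $t$ parts.*

Structural results of this kind go back to Chakravarty, Orlin and Rothblum [COR]. For convex subadditive scores the running time is well understood, because overlapping intervals $U,V$ then satisfy

$$F(U)+F(V)\ge F(U\cap V)+F(U\cup V). \tag{2}$$

Pehlivanian calls this *weak consecutive submodularity* and proves it for smooth $f$ [Pehl, Proposition 3]. It is the Monge inequality, so matrix searching gives time $O(nt)$ [AKMSW], as in one-dimensional clustering [GLM]. Algorithms for fixed-link paths do better still [AST, Schieber], and Chi and Lian have recently reached $O(n\log n)$ [ChiLian]. We claim nothing new for that case. Without subadditivity, (2) can fail, and we know of no earlier bound that is nearly linear in $n$ for the remaining convex rational scores.

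**Example:** Let $f=x^3/y$, $U=\{1,2\}$ and $V=\{2,3\}$. For three copies of $(1,1)$, the two sides of (2) are $8$ and $10$. For the items $(1,100),(1,10),(1,1)$, they are $0.8$ and about $0.343$. Thus neither (2) nor its reverse holds.

Where $f$ is twice differentiable, set

$$H_\rho(a,b)=(a,1)\,\nabla^2 f(\rho,1)\,(b,1)^{\mathsf T}.$$

**Definition 2.** *A convex score $f$ is* tame homogeneous *if*

*(i) for some $\gamma\ge1$, $f(\tau p)=\tau^\gamma f(p)$ for all $\tau>0$;*

*(ii) $f$ is $C^2$ at all priorities outside a finite set $E$, which we take to contain the finite endpoints of $\Omega$;*

*(iii) the set $\{(a,b,\rho):a<b,\ \rho\in\Omega\setminus E,\ H_\rho(a,b)<0\}$ is semialgebraic.*

*A score is* regularized *if $f(p)=\varphi(p+p_0)-\varphi(p_0)$, where $\varphi$ is a convex subadditive score and $p_0\in\mathcal K$.*

**Example:** Every convex, homogeneous, semialgebraic score is tame. So is every convex rational score, even with irrational exponents, since for $\rho\ne0$

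$$H_\rho(a,b)=|\rho|^{\alpha-2}\big[\alpha(\alpha-1)ab-\alpha\beta(a+b)\rho+\beta(\beta+1)\rho^2\big]. \tag{3}$$

The regularized scores include the gain $x^2/(y+\lambda)$ used in gradient boosting [ChenGuestrin], and the Poisson score $x\log(x/y)$ with pseudo-counts added. No smoothness or algebraic condition is placed on $\varphi$.

We count real arithmetic operations, comparisons and evaluations of $f$. For tame scores we also allow roots of polynomials of bounded degree at unit cost, and implied constants may depend on $f$. For regularized scores, $p_0$ is given.

**Theorem 2.** *Let $f$ be a fixed tame homogeneous score or a regularized score. A randomized algorithm, whose answer is always correct, solves (1) in expected time $O(nt\log^5 n)$. For any $\lambda\ge0$, it also maximizes $\sum_{S\in\mathcal P}F(S)-\lambda|\mathcal P|$ over all partitions in expected time $O(n\log^5n)$.*

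The proof replaces (2) by a weaker property. Inequality (2) says that the gain from extending an interval at one end is monotone in the position of the other end. We show that this gain is unimodal, for at least one of the two ends, on each piece of a small decomposition of the set of intervals.

We first record the known structural fact in the form we need.

**Lemma 1.** *If $f$ is convex, then (1) has a consecutive maximizer that keeps items of equal priority together.*

*Proof.* On the finite set of subset sums, including $0$, the function $f$ agrees with a finite maximum $\max_\ell(\ell(p)-c_\ell)$, where each $\ell$ is linear. Since $f(0)=0$, every $c_\ell\ge0$. We claim that the value of (1) is

$$\max_{1\le|L|\le t}\Big(\sum_{i}\max_{\ell\in L}\ell(s_i)-\sum_{\ell\in L}c_\ell\Big), \tag{4}$$

where $L$ ranges over sets of these terms. Given a partition, choosing a maximizing term for each part produces an $L$ that is at least as good. Given $L$, assign item $i$ to the first $\ell\in L$ that maximizes $\ell(r_i,1)$. This produces a partition that is at least as good. The priorities assigned to any one term form an interval. □

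We merge items of equal priority, and assume from now on that $r_1<\dots<r_n$. Put

$$P_j=s_1+\dots+s_j,\qquad W(i,j)=f(P_j-P_i)\quad(0\le i<j\le n).$$

The best consecutive partition of the first $j$ items into $k$ parts has value

$$D_k(j)=\max_{i<j}\big(D_{k-1}(i)+W(i,j)\big), \tag{5}$$

where $D_0(0)=0$ and $D_0(j)=-\infty$ for $j>0$.

### 1.1 Matrix Searching Methods

**Definition 3.** *A matrix $M$ is* peaked *if, for all columns $j<j'$ and every row $i$, the difference $\Delta=M(\cdot,j')-M(\cdot,j)$ satisfies $\Delta\le\Delta(i)$ on all rows before $i$, or on all rows after $i$. We also require a constant-time* side test *which, given $i,j,j'$, names a side on which this holds.*

In particular, every set $\{\Delta>c\}$ is an interval of rows. The property is preserved by passing to submatrices and by adding constants to rows or columns. A matrix with one row or one column is peaked.

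The definition is not symmetric in rows and columns, and we need maxima in both directions. The second direction uses random sampling in the manner of Clarkson and Shor [CS].

**Proposition 1.** *Let $M$ be peaked, with $s$ rows and columns in total and constant-time access to its entries. Its row maxima can be located in $O(s\log s)$ time. Its column maxima can be located in $O(s\log^3s)$ expected time.*

*Proof.* For the row maxima, insert the columns from left to right. The *owner* of a row is its best column so far. Keep the runs of consecutive rows with a common owner in a balanced search tree.

The rows on which a new column $j'$ strictly beats all earlier columns form an intersection of intervals, hence an interval $Q$. To *probe* a row $i$, compare $j'$ there with the owner $j$. If $j'$ wins, then $i\in Q$. Otherwise $\Delta(i)\le0$, and the side test excludes from $Q$ both $i$ and all rows on one side of it.

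Descend the tree, probing the first row of each run visited. This either finds a row of $Q$ or confines $Q$ to a single run, where we continue by binary search. If a row of $Q$ is found, two more searches find the endpoints of $Q$. Each search takes $O(\log s)$ time. Making $j'$ the owner of $Q$ creates at most two additional runs, so all tree updates together take $O(s\log s)$ time.

Next, suppose that we are given thresholds $b_j$ and wish to list the $Z$ entries with $M(i,j)>b_j$. Compute the row maxima of $M(i,j)-b_j$, and discard the rows whose maximum is not positive. If there is only one column, report the surviving rows. Otherwise pass them to recursive calls on the two halves of the columns. At each depth below the root, the calls involve at most $2Z$ rows and at most $s$ columns in total. The listing therefore takes $O((s+Z)\log^2s)$ time.

For the column maxima, reveal the rows in random order. Suppose that the maxima $b_j$ over the first $h$ revealed rows are known. List the entries exceeding $b_j$ in the next $h$ rows, or in all remaining rows if there are fewer, taking these rows in their original order. Then update the maxima. For a fixed column, a new row exceeds the first $h$ rows with probability at most $1/(h+1)$. Hence $\mathbb E Z\le s$. Starting at $h=1$, we finish in $O(\log s)$ rounds. □

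A *box* is a product $I\times J$ of index intervals with $\max I<\min J$. For $I=\{i_0,\dots,i_1\}$ with $i_0<i_1$, write

$$A(I)=[r_{i_0+1},r_{i_1}].$$

This interval contains the priority of $P_{i'}-P_i$ for all $i<i'$ in $I$. Disjoint index intervals have disjoint intervals $A(I)$.

The reflection $x\mapsto-x$ reverses the order of the items. It transposes $W$ and reverses the order of its rows and of its columns. Call a box *regular* if the restriction of $W$ to it is peaked, either before or after this reflection.

### 1.2 Results for homogeneous f

Let $f$ be tame homogeneous. For $a<b$, put

$$N(a,b)=\{\rho\in\Omega\setminus E:H_\rho(a,b)<0\}.$$

These sets are nested:

$$a'\le a<b\le b'\quad\Longrightarrow\quad N(a,b)\subseteq N(a',b'). \tag{6}$$

Indeed, $H_\rho(a,b)$ is a convex combination of $H_\rho(a',b)$ and $H_\rho(b,b)$, and the latter is nonnegative by convexity. So $H_\rho(a,b)<0$ implies $H_\rho(a',b)<0$. The second argument is treated in the same way.

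**Lemma 2.** *There is a finite union $\Sigma$ of monotone arcs in the $(a,b)$-plane, depending only on $f$, with the following property. Let $A\times B\subset\{a<b\}$ be a compact rectangle that avoids $\Sigma$. In constant time one can find $O(1)$* cut points*, including the points of $E$, such that each open interval $R$ into which they divide $\mathbb R$ has one of two known types:*

*(i) $N(a,b)\cap R$ is an initial segment of $R$ for every $(a,b)\in A\times B$;*

*(ii) $N(a,b)\cap R$ is a final segment of $R$ for every $(a,b)\in A\times B$.*

Here a segment may be empty or all of $R$. Arcs may be unbounded, horizontal, vertical or single points.

*Proof.* Take a cylindrical decomposition of $\mathbb R^3$ adapted to the set in Definition 2(iii) [BPR]. Let $\Sigma$ be the union of the cells of dimension at most one in the $(a,b)$-plane. A semialgebraic function of one variable is piecewise monotone, so $\Sigma$ has the stated form.

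The rectangle lies in one open cell. Over this cell, the $\rho$-axis splits into nonempty intervals

$$Z_1(a,b)<\dots<Z_k(a,b),$$

which lie alternately inside and outside $N(a,b)$. The number $k=O(1)$ and the pattern are constant on the cell. Each $Z_l$ is a union of graphs and bands of the decomposition, so it has a continuous selection $\zeta_l(a,b)\in Z_l(a,b)$.

If $Z_l$ lies inside $N$, choose $\rho_l\in Z_l(\max A,\min B)$. By (6), $\rho_l\in N(a,b)$ throughout the rectangle. If $Z_l$ lies outside $N$, choose $\rho_l\in Z_l(\min A,\max B)$. By (6), $\rho_l\notin N(a,b)$ throughout the rectangle.

In either case $\rho_l$ never belongs to $Z_{l-1}$ or $Z_{l+1}$. Since the rectangle is connected, $\rho_l$ stays above $\zeta_{l-1}$ and below $\zeta_{l+1}$, when these exist. Hence $\rho_l\in Z_l(a,b)$ for all $(a,b)\in A\times B$.

Between $\rho_l$ and $\rho_{l+1}$, membership in $N(a,b)$ therefore changes exactly once, in a direction that depends only on $l$. It does not change below $\rho_1$ or above $\rho_k$. Adding the points of $E$ preserves the conclusion. All choices and tests, including the test that the rectangle avoids $\Sigma$, concern semialgebraic sets of constant complexity. □

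The next lemma is the main use of homogeneity.

**Lemma 3.** *Let $I\times J$ be a box with at least two rows and two columns, and suppose that $A(I)\times A(J)$ avoids $\Sigma$. If all priorities $\rho(P_j-P_i)$ of the box lie in the closure of one interval $R$ of Lemma 2, then the box is regular.*

*Proof.* Reflection exchanges the two types of interval, so assume that $R$ has type (i). Fix columns $j<j'$, and put

$$v=P_{j'}-P_j,\qquad G(q)=f(q+v)-f(q).$$

Then $\Delta(i)=G(P_j-P_i)$. Write $d_i=\Delta(i-1)-\Delta(i)$. We show that, whenever $i-2$ and $i$ belong to $I$,

$$d_i<0\quad\Longrightarrow\quad d_{i-1}<0. \tag{7}$$

This provides the side test. If $d_i<0$, then $\Delta\le\Delta(i)$ before $i$. If $d_i\ge0$, then $d_{i'}\ge0$ for all $i'>i$, so $\Delta\le\Delta(i)$ after $i$. For the first row of $I$ the test is vacuous.

Put $p=P_j-P_i$, $u=s_i$ and $u'=s_{i-1}$, so that $\rho(u')<\rho(u)<\rho(p)<\rho(v)$. Let $q$ move along the broken line from $p$ to $p+u$ to $p+u+u'$. For $0\le\tau\le1$, the priority of $q+\tau v$ strictly decreases as $q$ advances, and strictly increases with $\tau$. Its extreme values are priorities of the box. Thus it lies in $R$ whenever $q$ is not an endpoint of the broken line, and $G$ is differentiable at such $q$. It suffices to show that once the derivative of $G$ along the broken line is negative, it stays negative.

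*Along a leg.* Consider the first leg, as the second is identical with $u'$ in place of $u$. Write $q=\lambda u+\mu v$ with $\lambda,\mu>0$. As $q$ advances, $\lambda$ increases and $\mu$ is fixed. With $g(z)=\nabla f(u+zv)\cdot u$, homogeneity gives

$$\partial_uG(q)=\lambda^{\gamma-1}\big(g(z_2)-g(z_1)\big),\qquad z_1=\frac{\mu}{\lambda},\quad z_2=\frac{\mu+1}{\lambda}.$$

The derivative $g'(z)$ has the sign of $H_{\rho(u+zv)}(\rho(u),\rho(v))$, and $\rho(u+zv)$ increases with $z$. Since $R$ has type (i), on the relevant range $g$ is strictly decreasing up to some $z^*$ and nondecreasing afterwards.

Suppose that $g(z_2)<g(z_1)$. Then $z_1<z^*$. At a later point of the leg the arguments are $z_1'<z_2'$, with $z_1'<z_1$ and $z_2'<z_2$. If $z_2'\le z^*$, then $g(z_2')<g(z_1')$ directly. Otherwise,

$$g(z_2')\le g(z_2)<g(z_1)<g(z_1').$$

In both cases the derivative remains negative.

*At the corner.* We have $u=\kappa u'+\kappa'v$ with $\kappa,\kappa'>0$. Convexity of $f$ gives $\partial_vG\ge0$. Hence $\partial_uG<0$ implies $\partial_{u'}G<0$. This proves (7). □

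### 1.3 Results for regularized f

Let $f(p)=\varphi(p+p_0)-\varphi(p_0)$. By convexity, $\varphi(\tau p)/\tau$ is nondecreasing in $\tau$. By subadditivity, it does not increase when $\tau$ is doubled. So it is constant, and $\varphi(x,y)=y\psi(x/y)$ with $\psi$ convex.

**Lemma 4.** *Let $I\times J$ be a box with at least two rows and two columns, and let $\max A(I)<c<\min A(J)$. If the priorities $\rho(P_j-P_i+p_0)$ of the box are all at least $c$, or all at most $c$, then the box is regular.*

*Proof.* For $q,u,v\in\mathcal K$, put

$$\delta=\varphi(q+u+v)-\varphi(q+u)-\varphi(q+v)+\varphi(q).$$

We use two inequalities, of which the first is (2):

(a) if $\rho(u)\le\rho(q)\le\rho(v)$, then $\delta\le0$;

(b) if $\rho(u)\le\rho(v)\le\rho(q+u)$, then $\delta\ge0$.

Interpolate $\psi$ linearly at the four priorities that occur in $\delta$. This replaces $\varphi$ by a linear function plus a nonnegative combination of functions $\max(\ell,0)$, where $\ell(x,y)=x-\theta y$. It is enough to treat one such function.

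By convexity, $\delta\le0$ when $\ell(u)\ell(v)\le0$, and $\delta\ge0$ when $\ell(u)\ell(v)\ge0$. In the remaining case of (a), the numbers $\ell(u),\ell(q),\ell(v)$ have the same sign, so $\delta=0$. In the remaining case of (b), we have $\ell(u)<0<\ell(v)$ and $\ell(q+u)>0$. Then $\ell$ is positive at all four arguments, and again $\delta=0$.

By reflection, assume that the priorities of the box are at least $c$. Fix $j<j'$, and put $v=P_{j'}-P_j$ and $q_i=P_j-P_i+p_0$. Within the box, $q_{i-1}=q_i+s_i$ and $r_i<c\le\rho(q_i)$, so $\rho(q_i)$ increases with $i$. The difference $\Delta(i-1)-\Delta(i)$ equals $\delta$ for $q=q_i$ and $u=s_i$.

If $\rho(q_i)\le\rho(v)$, then (a) applies to every step before $i$, and $\Delta\le\Delta(i)$ there. Otherwise (b) applies to every step after $i$, and $\Delta\le\Delta(i)$ there. This comparison is the side test. □

### 1.4 Decomposition and running time

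We cover staircase regions by rectangles, a standard device in matrix searching [AK].

**Proposition 2.** *Under the hypotheses of Theorem 2, the pairs $0\le i<j\le n$ can be partitioned in $O(n\log^2n)$ time into regular boxes $I\times J$ with*

$$\sum\big(|I|+|J|\big)=O(n\log^2n).$$

*Proof.* We use dyadic squares of indices, truncated at $n$, in two stages. In both stages, a box with one row or one column is output at once.

In the first stage, start with a square containing all pairs, and discard any square that has no pair with $i<j$. Split a square into four if it meets the diagonal. In the tame case, also split it if $A(I)\times A(J)$ meets $\Sigma$.

At side length $\sigma$, there are $O(n/\sigma)$ diagonal squares. The rectangles $A(I)\times A(J)$ form a grid built from $O(n/\sigma)$ disjoint intervals, and a monotone arc meets $O(n/\sigma)$ of them. So $O(n/\sigma)$ squares of side $\sigma$ are split. The resulting boxes have total side length $O(n\log n)$.

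In the second stage, consider one of these boxes $I\times J$, of side $\sigma$. We attach $O(1)$ conditions on $(i,j)$ to it.

In the tame case, the conditions are $\rho(P_j-P_i)\ge c$, one for each cut point $c$ of Lemma 2. The priority $\rho(P_j-P_i)$ increases with both $i$ and $j$.

In the regularized case, choose $c$ between $A(I)$ and $A(J)$, and use the condition $\rho(P_j-P_i+p_0)\ge c$. With $\ell(x,y)=x-cy$, it reads $\ell(P_j)-\ell(P_i)+\ell(p_0)\ge0$. On the box, the left side increases with both $i$ and $j$.

In both cases, then, each condition remains true when $i$ or $j$ increases. Split subsquares until every condition is constant on each of them, which can be tested at two corners. A condition is nonconstant on at most one subsquare of side $\sigma'$ along each diagonal of the grid. So $O(\sigma/\sigma')$ such subsquares are split, and the resulting boxes have total side length $O(\sigma\log n)$. They are regular by Lemmas 3 and 4. In the tame case we use here that cut points for a rectangle remain valid for its subrectangles.

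Each square visited takes constant time. □

*Proof of Theorem 2.* Compute the boxes of Proposition 2 once. To obtain $D_k$ from $D_{k-1}$, find the column maxima of $D_{k-1}(i)+W(i,j)$ in every box, omitting the rows with value $-\infty$. These are the column maxima of a peaked matrix, or its row maxima after reflection. By Propositions 1 and 2, one layer of (5) takes $O(n\log^5n)$ expected time. By Lemma 1, the value of (1) is $\max_{k\le t}D_k(n)$. The stored maximizers give the partition.

For the penalized problem, Lemma 1 again supplies a consecutive maximizer, since $\lambda\ge0$. The recurrence is

$$D(0)=0,\qquad D(j)=\max_{i<j}\big(D(i)+W(i,j)-\lambda\big).$$

Process the boxes in increasing order of $\max I$. A box that contributes to $D(i)$ has all of its rows before $i$. Thus the values $D(i)$ for $i\in I$ are final when $I\times J$ is processed, and one pass suffices. □

For rational scores, the dependence on $t$ is also limited by the range of the priorities.

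**Corollary 1.** *Fix $\beta>0$ and $\alpha>\beta+1$. If $f=x^\alpha y^{-\beta}$ and all $x_i>0$, then (1) can be solved in expected time*

$$O\big(n\log^5n\cdot\min\{t,\ 1+\log(r_n/r_1)\}\big).$$

*For positive integer data bounded by a polynomial in $n$, this is $O(n\log^6n)$ for every $t$.*

*Proof.* The quadratic in (3) is nonnegative whenever $\alpha\beta(a+b)^2\le4(\alpha-1)(\beta+1)ab$. This inequality is homogeneous in $(a,b)$, and it is strict at $a=b>0$. So it holds for $1\le b/a\le\kappa$, where $\kappa>1$ depends only on $\alpha$ and $\beta$.

If the priorities of $u$ and $v$ are within a factor $\kappa$, then $f(\sigma u+\tau v)$ has nonnegative mixed derivative for $\sigma,\tau>0$. Hence $f(u+v)\ge f(u)+f(v)$, and two adjacent parts with these sums can be merged without loss. Some maximizer therefore has at most $1+\log_\kappa(r_n/r_1)$ parts. □

### 1.5 Notes on general convex f

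Theorem 2 does not extend to all convex scores by a deterministic oracle algorithm, even under homogeneity. The scores in the next proof have a description whose size grows with $n$.

**Proposition 3.** *Let $n\ge5$ be odd. Suppose that a deterministic algorithm solves (1) with $t=3$ for every convex score that is homogeneous of degree $2$, and accesses the score only by evaluation. Then it makes at least $(n-1)^2/4-3$ evaluations on some instance.*

*Proof.* Write $n=2m+3$, and use coordinates $(u,w)$ with $x=w-u$ and $y=u+w$. We fix $m$ and let $K$ be large. Denoting positive and negative parts by subscripts, set

$$f_0=u_+^2+w_+^2+K(u_-^2+w_-^2),\qquad \omega_c(k)=\frac{(2+k)^2+(c+m-k)^2-4-(c+m)^2}{2K}.$$

Each $\omega_c$ is strictly convex, so the following items have increasing priorities:

- $(2,-1)$;
- $(1,\ \omega_1(k)-\omega_1(k-1))$ for $k=1,\dots,m$;
- the middle item $(1,\sqrt2)$;
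- $(\omega_{\sqrt2}(l)-\omega_{\sqrt2}(l-1),\ 1)$ for $l=m,\dots,1$;
- $(-1,2)$.

For $0\le k,l\le m$, let $\mathcal P_{kl}$ consist of the first $k+1$ items, the last $l+1$ items, and the rest. Its middle part has sum

$$p_{kl}=(1+m-k,\ \sqrt2+m-l)+O(1/K).$$

Under $f_0$, its first part has score $K+4+(1+m)^2-(1+m-k)^2+O(1/K)$, and its last part has the analogous score. The terms depending on $k$ and $l$ cancel against the score of the middle part. So all $\mathcal P_{kl}$ have value $2K+C+O(1/K)$, with the same constant $C$. Every other consecutive partition into at most three parts joins the middle item to the first or the last item, and has value at most $K+O(1)$.

Put $e_{kl}=p_{kl}/|p_{kl}|$ and

$$f(p)=\max\Big\{f_0(p),\ \max_{k,l}\,(1+\eta_{kl})(p\cdot e_{kl})_+^2\Big\}.$$

This function is convex and homogeneous of degree $2$. The limiting directions of the $e_{kl}$ are distinct because $\sqrt2$ is irrational. Also $f_0(p)\ge|p|^2$. Hence there are $\eta_0>0$, independent of $K$, and disjoint cones $\Gamma_{kl}$ about the $e_{kl}$ in the open positive quadrant, such that the $(k,l)$ term can exceed $f_0$ only in $\Gamma_{kl}$ when $\eta_{kl}\le\eta_0$.

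Choose nonnegative $\eta_{kl}=O(1/K)$ so that all the $\mathcal P_{kl}$ tie exactly. They are then optimal, by Lemma 1. If the algorithm makes fewer than $(m+1)^2-3$ evaluations, some $\Gamma_{kl}$ contains neither a query nor the sum of an output part. Increase that $\eta_{kl}$ slightly. The run and the value of its output are unchanged, but the optimum increases. □

For general convex scores, the full product $n^2t$ is tied to a standard problem. The next reduction counts parts on both sides of a tripartite graph. Kociumaka and Polak use this idea for hop-bounded paths in arbitrary graphs [KP]. Here the weights must come from a single convex function.

**Proposition 4.** *Let $T\le m$, and let $A(k,i)$, $B(i,j)$, $C(j,k)$ be integers, for $1\le k\le T$ and $1\le i,j\le m$. In $O(m^2)$ time one can construct an instance of (1) whose value determines*

$$\max_{i,j,k}\big(A(k,i)+B(i,j)+C(j,k)\big).$$

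*The instance has $n=O(m)$ and $t=T+4$, and its score is a maximum of $O(m^2)$ affine functions.*

*Proof.* Take all $y_i=1$. We describe each term $\ell-c_\ell$ of the score by the line $r\mapsto\ell(r,1)$ and the cost $c_\ell$, and use (4). Let $M$ be large, let $\varepsilon=1/(4T^2)$, and put $G_h(r)=hr-h(h+1)/2$ for $0\le h\le4$. Thus $G_h-G_{h-1}=r-h$.

The items have priorities $1+\theta/M$ and $4-\theta/M$ for $\theta=1,\dots,T$, and $2+\theta/M$ and $3+\theta/M$ for $\theta=1,\dots,2m$. Three further items have priorities $3/2$, $5/2$ and $7/2$.

For $l=1,\dots,T$ there are two *outer* lines of cost zero,

$$MG_0+\varepsilon\big(2lM(r-1)-l^2\big),\qquad MG_4+\varepsilon\big(2lM(4-r)-l^2\big).$$

An *inner* line of type $h\in\{1,2,3\}$ is $MG_h+g$, with $g$ affine as in the table. There is one such line for each choice of the indices in its row.

| Type $h$ | $g(h)$ | $g(h+1)$ | Reward |
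|---|---|---|---|
| 1 | $-k-\tfrac12$ | $i$ | $\eta k+\eta^2A(k,i)$ |
| 2 | $-i'$ | $j$ | $\eta^2B(i',j)$ |
| 3 | $-j'$ | $-(T+1-k')-\tfrac12$ | $-\eta k'+\eta^2C(j',k')$ |

The cost of an inner line is a constant $C_0$, plus a correction given below, minus its reward. We choose $\eta$ small, then $C_0$ large, then $M$ large. Omitting type $h$ loses $\Omega(M)$ at the item $h+\frac12$. A second line of the same type gains only $O(m^2)$, which is less than its cost. So an optimal $L$ has exactly one inner line of each type, and at most $T+1$ outer lines.

We evaluate such an $L$ up to a known constant and an error that tends to zero as $M$ grows. The items near $2$ contribute

$$\sum_{\theta=1}^{2m}\max(i,\theta-i')=2mi+\tfrac12(2m-i-i')(2m-i-i'+1).$$

This is $-\frac12(i-i')^2$ plus a function of $i$ and a function of $i'$. The items near $3$ behave in the same way, with $j$ and $j'$.

Near $1$, the line of type 1 gives item $\theta$ the value $\theta-k-\frac12$. The $l$-th left outer line gives it $\varepsilon(\theta^2-(\theta-l)^2)\in[-\frac14,\frac14]$. So these items contribute a function of $k$, less a loss. The loss is zero if the left outer lines $1,\dots,k$ are chosen, and is at least $\varepsilon$ otherwise. Likewise, zero loss near $4$ requires $T+1-k'$ right outer lines. Both losses can vanish exactly when $k\le k'$.

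Choose the corrections to cancel all the terms above that depend on a single inner line, together with the contributions of the three further items. The objective becomes

$$-\tfrac12(i-i')^2-\tfrac12(j-j')^2-\text{losses}+\eta(k-k')+\eta^2\big(A(k,i)+B(i',j)+C(j',k')\big).$$

For small $\eta$, its maximum has $i=i'$, $j=j'$, no loss and $k=k'$. Rounding recovers the required integer. The numbers $1/\eta$, $C_0$ and $M$ can be taken polynomial in $m$ and the largest absolute input weight. □

This score can be evaluated in $O(\log m)$ time by planar point location, after $O(m^2\log m)$ preprocessing. Taking $T=m$, an $O(n^{3-\delta})$ algorithm for (1) with arbitrary convex scores therefore gives a truly subcubic algorithm for maximum-weight triangle. By [VW], it then gives one for all-pairs shortest paths with polynomially bounded integer weights.

Two limits of Theorem 2 remain.

(i) It treats partitions into *at most* $t$ parts, as does the convex case of Theorem 1. The algorithm also finds the best consecutive partition into exactly $k$ parts for each $k\le t$, when the priorities are distinct. Without subadditivity, that partition need not be best among all partitions of size $k$.

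(ii) We do not know whether a bound nearly linear in $n$ holds for every fixed semialgebraic convex score. Without homogeneity, the sign of the mixed derivative can depend on the size of a part as well as its priority, and Lemmas 2 and 3 no longer apply.
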